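# Order barriers for perturbed Runge–Kutta methods: counting the high precision evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed precision Runge–Kutta method performs its implicit solves in low precision and uses explicit high precision function evaluations to recover accuracy. We ask how many high precision evaluations per step are needed for a nonstiff error of the form $O(\Delta t^p)+O(\epsilon\Delta t^m)$. Low precision work is unlimited, and its error is only known to be bounded by $\epsilon$. The answer is $\lceil p/2\rceil$ for $m=1$ and $\lfloor p/2\rfloor+1$ for $m=2$. For $m=3$ it jumps to $3p/4+O(1)$. We determine it exactly when $p\equiv1\pmod 4$, where it is $(3p+1)/4$, and to within two evaluations for all other $p$. If the weights must be nonnegative, the count for $m=3$ is $p-O(\sqrt p)$ instead. The jump is caused by a single error term that is quadratic in $\epsilon$. The upper bounds are constructive, and we give an optimal fifth order method with four high precision evaluations in closed form.

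## 1. Introduction

We wish to evolve the ordinary differential equation
$$u_t=F(u)$$
when a cheap approximation $F^\epsilon=F+\epsilon\tau$ to the right-hand side is available. For this purpose Grant [11] introduced the perturbed Runge–Kutta methods
$$
\begin{aligned}
y^{(i)}&=u^n+\Delta t\sum_j A_{ij}F(y^{(j)})+\Delta t\sum_j A^\epsilon_{ij}F^\epsilon(y^{(j)}),\\
u^{n+1}&=u^n+\Delta t\sum_j b_jF(y^{(j)})+\Delta t\sum_j b^\epsilon_jF^\epsilon(y^{(j)}).
\end{aligned}\tag{1.1}
$$
Only $F^\epsilon$ is meant to appear in the implicit solves. We therefore assume throughout that the coefficients are real and that **$A$ is strictly lower triangular**. The matrix $A^\epsilon$ is arbitrary. A method of consistency order $p$ and perturbation order $m$ has global error
$$Error=O(\Delta t^p)+O(\epsilon\Delta t^m).$$

The explicit corrections of [11] reach perturbation order $m$ with $m$ evaluations of $F$ for each implicit stage. Even for a Gauss method this costs $m\lceil p/2\rceil$ evaluations. Later work examined the stability and performance of these corrections [3], stabilized them [8], and treated smooth perturbations [9]. Croci and Rosilho de Souza [7] obtained stabilized explicit methods of orders one and two with one and two high precision evaluations. For fully explicit methods, the relation between order and evaluations is the subject of Butcher's barriers [6]. We know of no such barriers for (1.1) that describe how the cost grows with $p$ at a fixed perturbation order.

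Let $k(p,m)$ be the least number of evaluations of $F$ per step among methods (1.1) with orders at least $p$ and $m$. We allow any number of low precision stages, and we assume only that $\tau$ is bounded (Definition 3.1). Let $k_+(p,m)$ be the same minimum among methods with all $b_j\ge0$. Our main result covers the perturbation orders $m\le3$, which are those considered in [11].

**Theorem 1.1.** *Let $p\ge1$ and $d=\lfloor (p-1)/2\rfloor$.*

*(a) $k(p,1)=\lceil p/2\rceil$ and $k(p,2)=\lfloor p/2\rfloor+1$.*

*(b) $\lfloor 3d/2\rfloor+1\le k(p,3)\le\lfloor 3p/4\rfloor+1$. These bounds differ by at most two, and for every $r\ge0$*
$$k(4r+1,3)=3r+1 .$$

*(c) $p+1-\sqrt{2p+3}\le k_+(p,3)\le p$.*

Thus the second perturbation order costs at most one extra evaluation, while the third costs about $p/4$ more. Comparing (b) and (c) shows that for $p\ge34$ every method attaining $k(p,3)$ has a negative weight.

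Section 2 presents the optimal fifth order method. In Section 3 we prove the lower bounds. Section 4 contains the constructions, together with an upper bound for higher $m$ and a comparison with smooth perturbations.

## 2. Motivating example: fifth order with four high precision evaluations

Let $\gamma=\sqrt6$. The fifth order Radau II method [5] has two implicit stages followed by an explicit one. Its nodes, weights and implicit block are
$$
c=\Big(\tfrac{4-\gamma}{10},\tfrac{4+\gamma}{10},1\Big),\qquad
\beta=\Big(\tfrac{16-\gamma}{36},\tfrac{16+\gamma}{36},\tfrac19\Big),\qquad
(R_{ij})_{i,j\le2}=\frac1{120}\begin{pmatrix}24-\gamma&24-11\gamma\\24+11\gamma&24+\gamma\end{pmatrix}.
$$
We repeat the second node and split its weight:
$$
\tilde c=(c_1,c_2,c_2,1),\qquad b=\Big(\beta_1,\ \tfrac{11-6\gamma}{19}\beta_2,\ \tfrac{8+6\gamma}{19}\beta_2,\ \tfrac19\Big).
$$
One low precision solve is then followed by four explicit stages:
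$$
\begin{aligned}
z^{(i)}&=u^n+\Delta t\big(R_{i1}F^\epsilon(z^{(1)})+R_{i2}F^\epsilon(z^{(2)})\big),\qquad i=1,2,\\
y^{(1)}&=z^{(1)},\\
y^{(2)}&=u^n-\tfrac{107+48\gamma}{25}\,(y^{(1)}-u^n)+\tfrac{24+11\gamma}{25}\,\Delta tF(y^{(1)}),\\
y^{(3)}&=y^{(2)}+\tfrac{222+33\gamma}{50}\Big[y^{(1)}-u^n-\Delta t\big(R_{11}F(y^{(1)})+R_{12}F(y^{(2)})\big)\Big],\\
y^{(4)}&=u^n+9\sum_{i=1}^3b_i\Big[(1-\tilde c_i)\Delta tF(y^{(i)})-(y^{(i)}-u^n)\Big],\\
u^{n+1}&=u^n+\Delta t\sum_{i=1}^4b_iF(y^{(i)}).
\end{aligned}\tag{2.1}
$$
We show in Section 3.4 that this method has $Error=O(\Delta t^5)+O(\epsilon\Delta t^3)$ for every bounded $\tau$. A three-stage implicit method with two explicit corrections uses nine evaluations of $F$ for the same orders. A fully explicit fifth order method needs six [6].

Two features of (2.1) account for the saving. First, only one linear combination of the two low precision errors enters the explicit stages. Second, the weight $b_2$ is negative, which allows the square of that combination to cancel. The next section measures how far both devices can be taken.

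## 3. A general framework for order barriers

We regard $b$ and $b^\epsilon$ as row vectors and write $e$ for the vector of ones. As in [11], let
$$\tilde A=A+A^\epsilon,\qquad \tilde b=b+b^\epsilon,\qquad \tilde c=\tilde Ae,$$
and put $\tilde C=\operatorname{diag}(\tilde c)$. Powers and other functions of vectors are taken entrywise.

Let $H$ be the set of stages $j$ for which $b_j$ or the $j$th column of $A$ is nonzero. The method uses $k=|H|$ high precision evaluations. High precision arithmetic is treated as exact.

**Definition 3.1.** The method has *consistency order $p$* if $(\tilde A,\tilde b)$ has classical order at least $p$. Let $E_{per}$ be the difference between one step of (1.1) and one step of $(\tilde A,\tilde b)$ from the same $u^n$. The method has *perturbation order $m$* if, for every smooth $F$ that is bounded together with each of its derivatives,
$$|E_{per}|\le K\epsilon\Delta t^{m+1}$$
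for all sufficiently small $\epsilon$ and $\Delta t$. The bound must hold uniformly over all functions $\tau$ with $\sup|\tau|\le1$ and all solutions of the stage equations.

This is a worst-case model of rounding or of an inexact solver. It is also a nonstiff notion, since $K$ depends on $F$. The global error bound follows from the usual accumulation of local errors.

### 3.1. Perturbation conditions

Lists of perturbation conditions appear in [11] and [3]. We derive the few conditions we need directly from Definition 3.1. Unlike the termwise conditions for nonsmooth $\tau$ in [3], they allow cancellation between stages that reuse the same low precision value.

**Lemma 3.2.** *Suppose $b^\epsilon=0$. Then the method has perturbation order one. Moreover:*

*(i) If $bA^\epsilon=0$, it has perturbation order two.*

*(ii) If also $b\tilde CA^\epsilon=bAA^\epsilon=0$, then $E_{per}=O(\epsilon\Delta t^4)+O(\epsilon^2\Delta t^3)$.*

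*(iii) If in addition $b\nu^2=0$ for every $\nu$ in the column space of $A^\epsilon$, it has perturbation order three.*

*Proof.* Put $w_i=\epsilon\Delta t\sum_jA^\epsilon_{ij}\tau(y^{(j)})$, and let $\delta_i$ be the difference between the perturbed and unperturbed $i$th stages. Since $F$ is Lipschitz, $\delta_i=O(\epsilon\Delta t)$. Substituting this into the stage equations gives
$$\delta_i=w_i+\Delta t\,F'\,(\tilde Aw)_i+O(\epsilon\Delta t^3),$$
where $F$ and its derivatives are evaluated at $u^n$. The unperturbed stage is $u^n+\tilde c_i\Delta tF+O(\Delta t^2)$. Taylor expansion of the update therefore yields
$$
\begin{aligned}
E_{per}={}&\Delta t\,F'(bw)+\Delta t^2F''(F,b\tilde Cw)+\Delta t^2F'F'(b\tilde Aw)\\
&+\frac{\Delta t}2\sum_ib_iF''(w_i,w_i)+O(\epsilon\Delta t^4).
\end{aligned}
$$
This is $O(\epsilon\Delta t^2)$. Condition (i) removes the first term and gives $b\tilde A=bA$. Condition (ii) then removes the next two terms. By polarization, (iii) says that $\sum_ib_iA^\epsilon_{ij}A^\epsilon_{il}=0$ for all $j,l$, which removes the fourth. ∎

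The proof uses only the bound on each value $\tau(y^{(j)})$. It therefore also covers errors that vary arbitrarily from one evaluation to the next.

**Lemma 3.3.** *Suppose the method has perturbation order $m\ge1$. Let $\pi$ be a polynomial and $\nu=A^\epsilon\pi(\tilde c)$. Then*
$$b^\epsilon\,\phi\big(\tilde c,\tilde A\pi(\tilde c),\nu\big)=0\quad\text{for every }\phi:\mathbb R^3\to\mathbb R,\tag{3.1}$$
$$b\nu^q=0\quad\text{for }1\le q<m.\tag{3.2}$$

*Proof.* Write $\pi(t)=\sum_j\pi_jt^j$. Consider the system
$$t'=1,\qquad x_j'=t^j\quad(0\le j\le\deg\pi),\qquad v'=0,\qquad w'=g(v),$$
where $g(0)=0$. We start at the origin and cut the vector field off smoothly far from it.

We perturb only the last two equations. The corresponding components of $\tau$ are
$$
\kappa\,\pi\Big(\frac t{\Delta t}\Big)\qquad\text{and}\qquad
\kappa\,\phi\Big(\frac t{\Delta t},\ \sum_j\frac{\pi_jx_j}{\Delta t^{j+1}},\ \frac v{\kappa\epsilon\Delta t}\Big).
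$$
The stage equations can be solved one component at a time. At the stages, the three arguments of $\phi$ are the entries of $\tilde c$, $\tilde A\pi(\tilde c)$ and $\nu$. Set $\tau=0$ unless $(t,x,v)$ is one of these finitely many stage values. Then $|\tau|\le1$ for a constant $\kappa>0$ that is independent of $\epsilon$ and $\Delta t$.

The last component of $E_{per}$ is
$$\Delta t\,\tilde b\,g(\kappa\epsilon\Delta t\,\nu)+\kappa\epsilon\Delta t\;b^\epsilon\phi\big(\tilde c,\tilde A\pi(\tilde c),\nu\big).$$
Fix $\epsilon>0$ and let $\Delta t\to0$. The choice $g=0$ gives (3.1). The choice $\phi=0$, $g(v)=v^q$ gives $\tilde b\nu^q=0$ for $q<m$, and (3.1) turns this into (3.2). ∎

### 3.2. Barriers for perturbation orders one and two

For the rest of Section 3 the method has consistency order $p$ and perturbation order at least one. The symbol $\Pi$ denotes a polynomial with $\Pi(0)=0$.

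We use three families of classical order conditions, written for arbitrary polynomials $Q$ and $\Pi$. By (3.1), $\tilde b$ may be replaced by $b$ in each of them:
$$\sum_{i\in H}b_iQ(\tilde c_i)=\int_0^1Q\,dt,\qquad \deg Q\le p-1,\tag{3.3}$$
$$\sum_{i\in H}b_iQ(\tilde c_i)\big(\tilde A\Pi'(\tilde c)\big)_i=\int_0^1Q\,\Pi\,dt,\qquad \deg Q+\deg\Pi\le p-1,\tag{3.4}$$
$$\sum_{i\in H}b_i\big(\tilde A\Pi'(\tilde c)\big)_i^2=\int_0^1\Pi^2dt,\qquad \deg\Pi\le d.\tag{3.5}$$

The stages with $b_i\ne0$ carry at least $d+1$ distinct nodes. Otherwise (3.3) would fail for the square of the polynomial vanishing at those nodes. Hence $k(p,1)\ge d+1=\lceil p/2\rceil$.

If $m\ge2$, then (3.2) and (3.4) give
$$bA\,\pi(\tilde c)=b\tilde A\,\pi(\tilde c)=\int_0^1(1-t)\pi(t)\,dt,\qquad\deg\pi\le p-2 .$$
Since $A$ is strictly lower triangular, $bA$ is supported on the first $k-1$ stages of $H$. It is thus a quadrature rule with at most $k-1$ nodes for the positive weight $1-t$. The same argument gives $2(k-1)\ge p-1$, so $k(p,2)\ge\lfloor p/2\rfloor+1$.

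### 3.3. The barrier for perturbation order three

Now suppose $m\ge3$. We restrict all vectors to $H$ and equip $\mathbb R^H$ with the form
$$\langle v,w\rangle=\sum_{i\in H}b_iv_iw_i,$$
which may be indefinite or degenerate. A subspace is *isotropic* if the form vanishes on it. The central object is the defect of the explicit part of the method,
$$D(\Pi)=\Pi(\tilde c)-A\Pi'(\tilde c)\in\mathbb R^H,$$
viewed as a linear map on the $d$-dimensional space of polynomials $\Pi$ of degree at most $d$. Explicitness forces $D$ to have large rank, and we will see that each unit of rank costs an evaluation. Dimension counts for spaces of stage defects are used in a different setting in [1].

**Lemma 3.4.** $\operatorname{rank}D\ge\lfloor d/2\rfloor$.

*Proof.* Let $x_1,x_2,\dots$ be the distinct nodes of $H$, in order of first appearance. There are at least $d+1$ of them. Suppose $\sigma=\dim\ker D\ge1$. Then some nonzero $\Pi\in\ker D$ satisfies
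$$\Pi'(x_1)=\dots=\Pi'(x_{\sigma-1})=0 .$$

For $l\le\sigma$, consider the first stage in $H$ with node $x_l$. All earlier stages in $H$ have nodes among $x_1,\dots,x_{l-1}$. So $A\Pi'(\tilde c)$ vanishes at this stage, and $D(\Pi)=0$ gives $\Pi(x_l)=0$.

Hence $\Pi$ has at least $2\sigma-1$ zeros, counted with multiplicity. It follows that $\sigma\le\lceil d/2\rceil$ and $\operatorname{rank}D=d-\sigma\ge\lfloor d/2\rfloor$. ∎

**Lemma 3.5.** $k\ge d+1+\operatorname{rank}D$.

*Proof.* With $Q$ and $\Pi$ of degree at most $d$, define the subspaces
$$\mathcal P=\{Q(\tilde c)\},\qquad \mathcal E=\{\tilde A\Pi'(\tilde c)-\Pi(\tilde c)\},\qquad \mathcal N=\{A^\epsilon\Pi'(\tilde c)\}.$$
Since $A=\tilde A-A^\epsilon$, the range of $D$ lies in $\mathcal E+\mathcal N$. The three spaces have the following properties.

- By (3.3), $\mathcal P$ has dimension $d+1$ and the form is positive definite on it.
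- By (3.3) and (3.4), $\mathcal E$ is orthogonal to $\mathcal P$.
- By (3.3)–(3.5), the square of an element of $\mathcal E$ is $(1-2+1)\int_0^1\Pi^2dt=0$. So $\mathcal E$ is isotropic.
- By (3.2) with $q=2$, $\mathcal N$ is isotropic.

Let $n_+$, $n_-$ and $n_0$ count the positive, negative and zero weights in $H$. A bar will denote deletion of the coordinates with zero weight. This does not change the values of the form.

The sum $\bar{\mathcal P}+\bar{\mathcal E}$ is direct, and the form is nonnegative on it. It therefore contains no nonzero vector supported on the negative weights, so
$$d+1+\dim\bar{\mathcal E}\le n_+.$$
Likewise $\bar{\mathcal N}$ contains no nonzero vector supported on the positive weights, so
$$\dim\bar{\mathcal N}\le n_-.$$
Together these give
$$\operatorname{rank}D\le\dim\bar{\mathcal E}+\dim\bar{\mathcal N}+n_0\le k-(d+1).\qquad∎$$

The two lemmas give $k\ge d+1+\lfloor d/2\rfloor$, which is the lower bound in Theorem 1.1(b).

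#### 3.3.1. The barrier when the weights are nonnegative

Suppose in addition that all $b_i\ge0$, and let $S$ be the set of stages with $b_i>0$. Isotropic vectors now vanish on $S$. For $\mathcal E$ this is the classical fact that positive weights force high stage order [12]. Since the range of $D$ lies in $\mathcal E+\mathcal N$,
$$D(\Pi)=0\ \text{ on } S\qquad\text{whenever }\deg\Pi\le d.\tag{3.6}$$
We show that this requires almost $d$ stages of zero weight.

Let $x_1,x_2,\dots$ now be the distinct nodes of $S$, in order of first appearance in $S$. Put
$$\omega(t)=\prod_{j\in H\setminus S}(t-\tilde c_j),\qquad g=d-n_0 .$$
Suppose that $g\ge2$, and set $i=\lfloor g/2\rfloor$. For any polynomial $Q$ of degree less than $g-i$, define $\Pi$ by
$$\Pi'(t)=\omega(t)\,(t-x_1)\cdots(t-x_i)\,Q(t).$$
Then $\deg\Pi\le d$. For $l\le i+1$, the polynomial $\Pi'$ vanishes at the nodes of all stages in $H$ that precede the first stage in $S$ with node $x_l$. So (3.6) gives $\Pi(x_1)=\dots=\Pi(x_{i+1})=0$.

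These $i+1$ points, once sorted, bound $i$ disjoint open intervals. On each interval $\Pi'$ has integral zero and $(t-x_1)\cdots(t-x_i)$ has constant sign. If $\omega$ had fewer than $g-i$ zeros in one of them, counted with multiplicity, we could take $Q$ to be the product of the corresponding linear factors. Then $\Pi'$ would not change sign on that interval, a contradiction. Hence
$$d-g=\deg\omega\ge i(g-i)\ge\frac{g^2-1}4 .$$

This gives $g\le\sqrt{4d+5}-2$. The same bound holds when $g\le1$, because $g\le d$. Finally, using $|S|\ge d+1$ and $p-2\le2d\le p-1$,
$$k=|S|+n_0\ge2d+1-g\ge p+1-\sqrt{2p+3}.$$
This is the lower bound in Theorem 1.1(c).

### 3.4. Understanding the fifth order example

In (2.1), the two coefficients that define $y^{(2)}$ are $R_{22}/R_{12}$ and $R_{21}-R_{11}R_{22}/R_{12}$. When $\epsilon=0$ we therefore have $y^{(2)}=y^{(3)}=z^{(2)}$. By identity (4.1) below, $y^{(4)}$ is then the last Radau stage. So the consistency order is five.

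The formula for $y^{(4)}$ says precisely that $bA^\epsilon=0$ and $bA=b(I-\tilde C)$. On the four high precision stages, the column space of $A^\epsilon$ is spanned by
$$\nu=\Big(1,\ -\tfrac{107+48\gamma}{25},\ \tfrac{8-63\gamma}{50},\ \tfrac{2+3\gamma}2\Big)^T.$$
Direct calculation gives $b\nu=b\tilde C\nu=b\nu^2=0$, so the method has perturbation order three by Lemma 3.2.

Here $d=2$, and Lemmas 3.4 and 3.5 both hold with equality. The space $\mathcal P$ uses the three positive weights and $\mathcal N$ uses the negative one. No method with three high precision evaluations has these orders.

## 4. Mixed precision methods with few high precision evaluations

Solving the stage equations of a Gauss method in low precision and evaluating its update in high precision gives $b^\epsilon=0$. Hence $k(p,1)\le\lceil p/2\rceil$.

For $p\le4$ there are explicit methods with $p$ stages and nonnegative weights. These give the upper bounds in Theorem 1.1(b) and (c) for $p\le4$, and the upper bound on $k(p,2)$ for $p\le2$. The remaining cases are treated below.

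### 4.1. Corrections to Radau and Lobatto methods

Let $p\ge3$ and $s=\lfloor p/2\rfloor+1$. Take the right Radau quadrature rule if $p$ is odd and the Lobatto rule if $p$ is even. Denote its nodes by $c_1<\dots<c_s=1$ and its weights by $\beta_i>0$. Exactly $d$ nodes lie in $(0,1)$, and we call the corresponding stages *interior*.

Let $\Lambda_j$ be the Lagrange polynomials on $c_1,\dots,c_{s-1}$, and set
$$R_{ij}=\int_0^{c_i}\Lambda_j\,dt\quad(j<s),\qquad R_{is}=0 .$$
These are Butcher's processes of types II and III, which have order $2s-1$ and $2s-2$ respectively [5]. So our *base method* $(R,\beta)$ has order $p$. Exactness of the quadrature gives
$$\sum_i\beta_iR_{ij}=\beta_j(1-c_j).\tag{4.1}$$

The methods of Sections 4.1 and 4.2 begin with a single low precision solve,
$$z^{(i)}=u^n+\Delta t\sum_{j<s}R_{ij}F^\epsilon(z^{(j)}),\qquad i<s.\tag{4.2}$$
They then form stages $y^{(\alpha)}$ with weights $b_\alpha$. When $\epsilon=0$, each $y^{(\alpha)}$ is a copy of one of the first $s-1$ base stages, and the weights of the copies of stage $i$ sum to $\beta_i$. The step closes with
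$$
\begin{aligned}
y^{(s)}&=u^n+\frac1{\beta_s}\sum_\alpha b_\alpha\Big[(1-\tilde c_\alpha)\Delta tF(y^{(\alpha)})-(y^{(\alpha)}-u^n)\Big],\\
u^{n+1}&=u^n+\Delta t\sum_\alpha b_\alpha F(y^{(\alpha)})+\Delta t\,\beta_sF(y^{(s)}).
\end{aligned}\tag{4.3}
$$

By (4.1), such a method reduces to the base method when $\epsilon=0$, so it has consistency order $p$. By construction,
$$b^\epsilon=0,\qquad bA^\epsilon=0,\qquad bA=b(I-\tilde C).$$
Lemma 3.2 shows that it always has perturbation order two. It has perturbation order three provided that every $\nu$ in the column space of $A^\epsilon$ satisfies
$$
\sum_\alpha b_\alpha(1-\tilde c_\alpha)\nu_\alpha=0,\qquad
\sum_\alpha b_\alpha\nu_\alpha^2+\frac1{\beta_s}\Big(\sum_\alpha b_\alpha\nu_\alpha\Big)^2=0 .\tag{4.4}
$$
Here the entry of $\nu$ at the closing stage has been eliminated using $b\nu=0$.

**No correction.** Take $y^{(i)}=z^{(i)}$ and $b_i=\beta_i$ for $i<s$. This method uses $s$ evaluations of $F$, which completes the proof of Theorem 1.1(a).

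**One correction.** Take $y^{(i)}=u^n+\Delta t\sum_{j<s}R_{ij}F(z^{(j)})$ and $b_i=\beta_i$ for $i<s$. These stages have zero rows in $A^\epsilon$, so (4.4) holds. In the Lobatto case $y^{(1)}=z^{(1)}=u^n$ is a single stage. In both cases the number of evaluations is $(s-1)+d+1=p$, which completes the proof of Theorem 1.1(c).

### 4.2. Novel methods of perturbation order three

Let $p\ge5$ and $r=\lceil d/2\rceil$, so that $1\le r<d$. We first confine the low precision error to $r$ directions in stage space. We then cancel its effect with $r$ additional evaluations.

#### 4.2.1. Halving the rank of the perturbation

Partition the interior $d\times d$ block of $R$ as
$$\begin{pmatrix}U&X\\W&V\end{pmatrix},$$
where the upper right block $X$ is $r\times r$.

**Lemma 4.1.** *The matrix $X$ is nonsingular.*

*Proof.* Suppose $X\xi=0$. Let $\pi$, of degree at most $s-2$, take the values $\xi$ at the last $r$ interior nodes and vanish at the others among $c_1,\dots,c_{s-1}$. Its primitive $\Pi(t)=\int_0^t\pi$ vanishes at the first $r$ interior nodes, and has double zeros at the first $d-r$ of them. It also vanishes at $0$, doubly in the Lobatto case. In both cases this makes $s$ zeros, while $\deg\Pi\le s-1$. So $\Pi=0$ and $\xi=0$. ∎

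If $r\ge2$, let $V_\lambda$ be $V$ with a parameter $\lambda$ added to the next-to-last entry of its last row. If $r=1$, let $V_\lambda=V$. Define
$$L=V_\lambda X^{-1},\qquad M=\begin{pmatrix}I\\L\end{pmatrix}\begin{pmatrix}U&X\end{pmatrix}.$$
In the Lobatto case, border $M$ with a zero first row and column.

The matrix $M$ has rank $r$. On the interior block it differs from $R$ only in $W$ and in the entry changed by $\lambda$. All of these positions are strictly below the diagonal. We can therefore follow (4.2) by the explicit stages
$$y^{(i)}=u^n+\Delta t\sum_{j<s}M_{ij}F^\epsilon(z^{(j)})+\Delta t\sum_{j<i}(R_{ij}-M_{ij})F(y^{(j)}),\qquad i<s.\tag{4.5}$$
When $\epsilon=0$, induction on $i$ gives $y^{(i)}=z^{(i)}$.

Formula (4.5) has the form of a deferred correction sweep [10]. Splitting a Butcher matrix into a strictly triangular part and a part of low rank is familiar, in rank one, from mono-implicit methods [4].

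#### 4.2.2. Cancelling the quadratic term

After $F$ has been evaluated at the stages (4.5), the residuals
$$y^{(i)}-u^n-\Delta t\sum_{j<s}R_{ij}F(y^{(j)})$$
are available at no further cost. Collect those of the first $r$ interior stages in $\rho=(\rho_1,\dots,\rho_r)^T$. They vanish when $\epsilon=0$. Each has the same coefficients of $F^\epsilon$ as the corresponding stage.

Let $\nu$ lie in the column space of $A^\epsilon$, and write $\nu_i$ for its entry at $y^{(i)}$. Let $\xi\in\mathbb R^r$ consist of these entries for the first $r$ interior stages. The entries for the remaining interior stages are $L\xi$, and $\nu_1=0$ in the Lobatto case. So each $\nu_i$ with $i<s$ is a linear function of $\xi$, and only $\nu_{s-1}$ depends on $\lambda$.

Define vectors $\mu,v_0\in\mathbb R^r$ and a symmetric matrix $G$ by requiring, for all $\xi$,
$$\sum_{i<s-1}\beta_i(1-c_i)\nu_i+\beta_{s-1}(1-c_{s-1})\,\mu^T\xi=0,\qquad \nu_{s-1}=(\mu+v_0)^T\xi,\tag{4.6}$$
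$$\beta_{s-1}\,\xi^TG\xi=\sum_{i<s-1}\beta_i\nu_i^2+\beta_{s-1}(\mu^T\xi)^2+\frac1{\beta_s}\Big(\sum_{i<s-1}\beta_i\nu_i+\beta_{s-1}\mu^T\xi\Big)^2.\tag{4.7}$$
Since $r<d$, the first sum in (4.7) contains the square of every entry of $\xi$. Hence $G$ is positive definite.

We can arrange that
$$\chi:=v_0^TG^{-1}v_0>1 .$$
If $r\ge2$, then $\mu$ and $G$ do not depend on $\lambda$, while $v_0$ changes by $\lambda$ times a row of $X^{-1}$. So any sufficiently large $\lambda$ will do. If $r=1$, then $p$ is $5$ or $6$, and direct calculation gives:

| $p$ | $L$ | $\mu$ | $\beta_{s-1}G$ | $\chi$ |
|---|---|---|---|---|
| 5 | $-\frac{107+48\sqrt6}{25}$ | $-\frac{29+6\sqrt6}{25}$ | $\frac{29+6\sqrt6}{10}$ | $\frac{16+6\sqrt6}5$ |
| 6 | $-\frac{15+7\sqrt5}2$ | $-\frac{3+\sqrt5}2$ | $\frac{15+5\sqrt5}3$ | $\frac{63+27\sqrt5}{16}$ |

The next lemma provides a signed distribution on $r+1$ points, one of them prescribed, with mean zero and covariance $-G$.

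**Lemma 4.2.** *Let $G$ be a positive definite $r\times r$ matrix, and suppose $\chi=v_0^TG^{-1}v_0>1$. Then there are $v_1,\dots,v_r\in\mathbb R^r$ and real numbers $\theta_0,\dots,\theta_r$ such that*
$$\sum_{j=0}^r\theta_j=1,\qquad\sum_{j=0}^r\theta_jv_j=0,\qquad\sum_{j=0}^r\theta_jv_jv_j^T=-G .\tag{4.8}$$

*Proof.* Let $J=\operatorname{diag}(1,-G^{-1})$ and $w_0=(1,v_0)$. Since $w_0^TJw_0=1-\chi\ne0$, the $J$-orthogonal complement of $w_0$ is nondegenerate and has a $J$-orthogonal basis. The complement contains $(\chi,v_0)$, so some basis vector $a$ has nonzero first coordinate.

If another basis vector $a'$ has zero first coordinate, replace the pair by
$$a+\eta a',\qquad a'-\eta\,\frac{a'^TJa'}{a^TJa}\,a,$$
with $\eta\neq0$ small. The result is again a $J$-orthogonal basis, and both new vectors have nonzero first coordinate. Repeating this and rescaling, we obtain a $J$-orthogonal basis $w_j=(1,v_j)$, $0\le j\le r$, of $\mathbb R^{r+1}$.

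Put $\theta_j=1/(w_j^TJw_j)$. Then
$$\sum_j\theta_jw_jw_j^T=J^{-1}=\operatorname{diag}(1,-G),$$
which is (4.8). ∎

We now complete the method. Give $y^{(i)}$ the weight $\beta_i$ for $i<s-1$. In place of $y^{(s-1)}$ use the stages
$$y^{(s-1)}_{[j]}=y^{(s-1)}+(v_j-v_0)^T\rho\quad\text{with weights }\theta_j\beta_{s-1},\qquad j=0,\dots,r,\tag{4.9}$$
and close the step with (4.3). When $\epsilon=0$ the stages (4.9) are copies of $y^{(s-1)}$, and their weights sum to $\beta_{s-1}$. So the consistency order is $p$.

The entry of $\nu$ at the $j$th stage in (4.9) is $(\mu+v_j)^T\xi$. By (4.8),
$$\sum_j\theta_j(\mu+v_j)^T\xi=\mu^T\xi,\qquad \sum_j\theta_j\big((\mu+v_j)^T\xi\big)^2=(\mu^T\xi)^2-\xi^TG\xi .$$
The two conditions (4.4) now follow from (4.6) and (4.7). Hence the method has perturbation order three.

The stage with $j=0$ in (4.9) is $y^{(s-1)}$ itself. So the number of high precision evaluations is
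$$(s-1)+r+1=\lfloor p/2\rfloor+1+\lceil d/2\rceil=\lfloor3p/4\rfloor+1 .$$
The excess over the lower bound $d+1+\lfloor d/2\rfloor$ is one if $p$ is even, plus one if $d$ is odd. It is zero when $p\equiv1\pmod4$. This completes the proof of Theorem 1.1. For $p=5$ the construction gives (2.1).

### 4.3. Higher perturbation orders

The barrier of Section 3.3 came from the term of size $\epsilon^2\Delta t^3$ in $E_{per}$. In contrast, the terms linear in $\epsilon$ can be removed to any fixed order at an extra cost that does not grow with $p$. The construction combines a coarse residual correction, as in multilevel deferred corrections [15], with the order doubling known from adjoint error correction [13]. For the truncation error of deferred corrections, a gain of two orders per sweep is obtained by other means in [2].

**Proposition 4.3.** *Let $q\ge1$ and $1\le\ell\le s$. There is a method (1.1) with at most $qs+2\ell^2$ high precision evaluations that reduces to the $s$-stage Gauss method when $\epsilon=0$ and satisfies, uniformly over $\sup|\tau|\le1$,*
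$$E_{per}=O(\epsilon\Delta t^{q+\ell+1})+O(\epsilon^2\Delta t^{2q+1}).$$

*Proof.* Let $(R,\beta,c)$ be a Gauss method with $\sigma\ge\ell$ stages, and put $C=\operatorname{diag}(c)$. Write $U_\sigma(\rho)$ for its update when the stage equations are replaced by $y=eu^n+\Delta tRF(y)+\rho$. Linearizing, and suppressing Kronecker products, we have
$$U_\sigma(\rho)-U_\sigma(0)=\Delta t\,\beta J(I-\Delta tRJ)^{-1}\rho+O(\Delta t|\rho|^2).\tag{4.10}$$
Here $J$ is block diagonal and contains the Jacobians at the unperturbed stages. The stage order is $\sigma$, so the $i$th block is
$$\sum_{j<\ell}(c_i\Delta t)^jJ_j+O(\Delta t^\ell),$$
where the $J_j$ are the Taylor coefficients of $F'$ along the exact solution.

Up to $O(\Delta t^{\ell+1}|\rho|)$, the linear term in (4.10) is therefore a combination of expressions $\beta T\rho$, where $T$ is a product of fewer than $\ell$ factors $R$ and $C$. The coefficients do not depend on $\sigma$. Gauss methods satisfy [6]
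$$\beta C^{j-1}R=\tfrac1j\,\beta(I-C^j),\qquad 1\le j\le\sigma .$$
So each $\beta T\rho$ is a combination of the moments $\beta C^j\rho$ with $j<\ell$, again with coefficients independent of $\sigma$.

Now solve the $s$-stage equations in low precision, apply $q-1$ explicit corrections $y\mapsto eu^n+\Delta tRF(y)$, and evaluate $F$ at the result. These $qs$ evaluations provide the residual $\rho=O(\epsilon\Delta t^q)$ and the value $U_s(\rho)$. A Vandermonde system determines a residual $\hat\rho$ for the $\ell$-stage method with the same $\ell$ moments. By the preceding paragraph,
$$U_s(\rho)-U_s(0)=U_\ell(\hat\rho)-U_\ell(0)+O(\Delta t^{\ell+1}|\rho|)+O(\Delta t|\rho|^2).$$

Let $\hat U(\hat\rho)$ approximate $U_\ell(\hat\rho)$ by fixed point iteration, started from $eu^n+\hat\rho$, with $\ell$ evaluations of $F$ per stage. The difference $\hat U-U_\ell$ is smooth in $(\Delta t,\hat\rho)$ and is $O(\Delta t^{\ell+1})$ for each $\hat\rho$. Its derivative with respect to $\hat\rho$ is therefore also $O(\Delta t^{\ell+1})$. The update
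$$u^{n+1}=U_s(\rho)-\hat U(\hat\rho)+\hat U(0)$$
has the stated cost and error. ∎

Take $s=\lceil p/2\rceil$. The choice $\ell=q=\lceil m/2\rceil$ gives
$$k(p,m)\le\lceil m/2\rceil\lceil p/2\rceil+2\lceil m/2\rceil^2\qquad(p\ge m).$$
For fixed even $m$ and large $p$, this is about half the cost of repeated explicit corrections.

The choice $q=1$, $\ell=m-1$, for $2\le m\le s+1$, uses at most $\lceil p/2\rceil+2(m-1)^2$ evaluations and gives
$$Error=O(\Delta t^p)+O(\epsilon\Delta t^m)+O(\epsilon^2\Delta t^2).$$
Thus the jump from $p/2$ to $3p/4$ in Theorem 1.1 is due entirely to the last of these terms.

### 4.4. The count when $\tau$ is well behaved

The barriers do not apply if $\tau$ is a fixed smooth function and the error constant may depend on its derivatives. This is the setting of surrogate model integrators [14].

Let $\Phi$ be any Runge–Kutta method of order $p$. For $m\le\min(p,4)$, let $\Psi$ be an explicit method of order $m$ with $m$ stages. With subscripts indicating the right-hand side, set
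$$u^{n+1}=\Phi_{F^\epsilon}(u^n)+\Psi_F(u^n)-\Psi_{F^\epsilon}(u^n).$$
At $\epsilon=0$ this is $\Phi_F(u^n)$. The difference $\Phi_{F^\epsilon}-\Psi_{F^\epsilon}$ is smooth in $(\Delta t,\epsilon)$ and is $O(\Delta t^{m+1})$ for each $\epsilon$. Hence $E_{per}=O(\epsilon\Delta t^{m+1})$. So $m$ high precision evaluations suffice, however large $p$ is.

## 5. Conclusions

We have counted the high precision evaluations that a perturbed Runge–Kutta method needs when its implicit solves carry an arbitrary bounded error. For perturbation orders one, two and three, the count grows like $p/2$, $p/2$ and $3p/4$. With nonnegative weights the last of these grows like $p$. The constant $3/4$ comes from two facts. The explicit part of the method has a defect of rank at least about $p/4$, and cancelling its square requires one evaluation per unit of rank beyond those needed for quadrature.

These results concern accuracy as $\Delta t\to0$. We have not optimized the size of the coefficients or studied stability for stiff problems, where explicit corrections are known to be restrictive [3, 8]. A gap of at most two evaluations remains in $k(p,3)$ when $p\not\equiv1\pmod4$. For $m\ge4$ the leading constant is not determined here. For $m=4$, our bounds place it between $3/4$ and $1$.
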